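# Stochastic Approximation for Canonical Correlation Analysis without Matrix Concentration

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of the main theorem of Arora, Marinov, Mianjy and Srebro, which bounds the population suboptimality of matrix stochastic gradient (MSG) for canonical correlation analysis (CCA). The proof uses the symmetry of an i.i.d. sample, the variance of a sample mean, and the optimality condition of a projection. It needs no concentration inequality and no bound on the eigenvalues of empirical covariance matrices. For the same algorithm and step size it gives a smaller bound, valid for an auxiliary sample of any size, including zero.

## 1 Introduction

Let $(x,y)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$ be a centered random pair with unknown distribution $\mathcal D$. Canonical Correlation Analysis (CCA) [8] asks for $k$ linear features of each view with the largest total correlation, that is, for $\tilde U\in\mathbb R^{d_x\times k}$ and $\tilde V\in\mathbb R^{d_y\times k}$ that

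$$\text{maximize }\ \mathbb E[x^\top\tilde U\tilde V^\top y]\quad\text{s.t.}\quad \tilde U^\top\mathbb E[xx^\top]\tilde U=\tilde V^\top\mathbb E[yy^\top]\tilde V=I_k.\tag{1}$$

Arora, Marinov, Mianjy and Srebro [1] introduced a stochastic approximation algorithm for this problem, MSG-CCA. It whitens each new sample with the current empirical covariances and takes a projected gradient step on a convex relaxation. Their main theorem [1, Theorem 2.3] gives an explicit $O(1/\sqrt T)$ bound on the expected suboptimality after $T$ steps, with no eigengap assumption.

An analysis of this algorithm meets two difficulties. The first is that empirical whitening biases the gradient. The whitening matrix can be huge with small probability, so its expected error cannot be bounded under the assumptions of the theorem. However, the algorithm only applies this matrix to one of the samples from which it was computed. By symmetry we may average over those samples, and the inverse then cancels.

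The second difficulty is that the usual analysis of gradient descent needs a bound on the squared norm of the gradient actually used. If the gradient error is paired with the next iterate instead of the current one, it suffices to bound the correctly whitened gradient, which is immediate.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The inner product $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$ satisfies $\langle X,Y\rangle\le\|X\|_*\|Y\|_2$, and $\|ab^\top\|_*=\|ab^\top\|_F=\|a\|\|b\|$. Set

$$C_x=\mathbb E[xx^\top],\quad C_y=\mathbb E[yy^\top],\quad C_{xy}=\mathbb E[xy^\top],\quad W_x=C_x^{-1/2},\quad W_y=C_y^{-1/2},\quad g=W_xC_{xy}W_y.$$

Throughout, $d=\max\{d_x,d_y\}$ and $1\le k\le\min\{d_x,d_y\}$.

### 1.2 Problem Formulation

The assumptions are those of [1]. All samples are i.i.d. from $\mathcal D$, and $\max\{\|x\|^2,\|y\|^2\}\le B$ almost surely. The eigenvalues $r_x=\lambda_{\min}(C_x)$ and $r_y=\lambda_{\min}(C_y)$ are positive. With $r=\min\{r_x,r_y\}$, define

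$$\rho_x=\frac B{r_x},\quad \rho_y=\frac B{r_y},\quad \rho=\frac Br,\quad G=\frac{2B}{\sqrt{r_xr_y}}=2\sqrt{\rho_x\rho_y},\quad \kappa=8\rho^2\sqrt{2\log d}.$$

The constants $G$ and $\kappa$ are the ones in [1]. Since $d_xr_x\le\operatorname{Tr}C_x\le B$, and likewise for $y$,

$$d_x\le\rho_x,\qquad d_y\le\rho_y,\qquad 2\sqrt{d_xd_y}\le G\le2\rho.\tag{2}$$

Substituting $M=C_x^{1/2}\tilde U\tilde V^\top C_y^{1/2}$ in Problem (1) leads to the lifted problem

$$\text{maximize }\ \langle M,g\rangle\quad\text{s.t.}\quad\sigma_i(M)\in\{0,1\}\text{ for all }i,\quad\operatorname{rank}M\le k.\tag{3}$$

The value of both problems is the sum of the $k$ largest singular values of $g$. Let $M_*$ be an optimum of (3).

### 1.3 Related Work

The only earlier proof of the theorem that we know is the original one [1, Appendix A]. It uses the matrix Bernstein tail bound and Weyl's inequality to keep all empirical covariances well conditioned with high probability. On that event, it bounds the gradient error using a perturbation theorem for matrix square roots and the expectation form of matrix Bernstein. It then runs the gradient descent analysis conditionally and pays for the complementary event.

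Other analyses of stochastic CCA concern different algorithms. These include the work of Gao et al. [5], Bhatia et al. [2] and Li and Jordan [9] on the top canonical pair, and the Riemannian method of Meng et al. [12]. A matrix of the form $C^{-1/2}\widehat C^{1/2}-I$, which is implicit in our proof, also appears in [5], where it is controlled on a concentration event.

The tools we use are known. Closest in spirit is the analysis of ridge regression by Mourtada and Rosasco [13], which replaces matrix concentration with exchangeability. Averaging over the sample in this way is a classical leave-one-out device; see for example Forster and Warmuth [4]. Comparing square roots through a difference of squares is standard in matrix perturbation theory [6]. The projection inequality is the Euclidean case of the three-point inequality [3]. Liu [10] uses it to separate a bounded gradient from heavy-tailed noise on a bounded domain, and our descent step is the first-moment version of that argument. What we add is Lemma 2.1, and the observation that it and this descent step suffice for the whole theorem.

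### 1.4 Contributions

- We prove the main theorem of [1] from first principles, with its algorithm, step size and constants (Theorem 2.3). The complete proof is Appendix A.1.
- The proof removes the requirement of an auxiliary sample. It also replaces the terms $2k\kappa+kB/r$ by $2G\sqrt{d_xd_y}\le4B^2/r^2$.
- As by-products, we treat the two companion results of [1]. The guarantee for Problem (1) needs a small correction (Theorem 2.4). The guarantee for matrix exponentiated gradient holds as stated (Theorem 3.1). Neither is used in the main proof.

## 2 Matrix Stochastic Gradient for CCA (MSG-CCA)

The algorithm works on the convex set $\mathcal M=\{M:\|M\|_2\le1,\ \|M\|_*\le k\}$, which contains the feasible set of (3). Let $\mathscr P_F$ be the projection onto $\mathcal M$ in Frobenius norm.

---

**Algorithm 1** MSG-CCA [1]

**Input:** samples $\{(x_t,y_t)\}_{t=1}^T$, auxiliary samples $\{(x_i',y_i')\}_{i=1}^\tau$, step size $\eta$.

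1. Set $M_1=0$.
2. For $t=1,\dots,T$:
   - set $C_{x,t}=\frac1{t+\tau}\big(\sum_{i\le\tau}x_i'x_i'^\top+\sum_{i\le t}x_ix_i^\top\big)$ and $W_{x,t}=C_{x,t}^{-1/2}$, and likewise for $y$;
   - set $\partial_t=W_{x,t}x_ty_t^\top W_{y,t}$ and $M_{t+1}=\mathscr P_F(M_t+\eta\partial_t)$.
3. Return $\tilde M=\texttt{rounding}(\bar M)$, where $\bar M=\frac1T\sum_{t=1}^TM_t$.

---

If $C_{x,t}$ is singular, we take the pseudo-inverse. This convention is immaterial, because $x_t$ lies in the range of $C_{x,t}$. The rounding step returns a random feasible point of (3) whose expected objective is that of $\bar M$. A construction is recalled at the end of this section.

Our first lemma says that empirical whitening is accurate on the sample itself, however ill conditioned that sample is.

**Lemma 2.1.** *For all $t\ge1$ and $\tau\ge0$,*

$$\mathbb E\|W_{x,t}x_t\|^2\le d_x,\qquad\mathbb E\|(W_{x,t}-W_x)x_t\|^2\le\frac{d_x(\rho_x-1)}{t+\tau}.$$

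*The same holds with $y$ in place of $x$.*

The correctly whitened gradient $g_t=W_xx_ty_t^\top W_y$ satisfies $\mathbb Eg_t=g$ and $\|g_t\|_F\le G/2$. The Cauchy–Schwarz inequality turns Lemma 2.1 into an unconditional bound on the gradient error.

**Lemma 2.2.** *For all $t\ge1$ and $\tau\ge0$, we have $\mathbb E\|g_t-\partial_t\|_*\le\frac G2\sqrt{d_xd_y/t}$.*

Summing these errors along the run gives the main result.

**Theorem 2.3.** *For every $T\ge1$ and $\tau\ge0$, the output of Algorithm 1 with $\eta=\frac{2\sqrt k}{G\sqrt T}$ satisfies*

$$\langle M_*,g\rangle-\mathbb E\langle\tilde M,g\rangle\ \le\ \varepsilon_T:=\frac{\frac12\sqrt k\,G+2G\sqrt{d_xd_y}}{\sqrt T}\ \le\ \frac{2\sqrt k\,G+2k\kappa+kB/r}{\sqrt T},\tag{4}$$

*where the expectation is over the samples and the rounding.*

The right-hand side of (4) is the bound of [1, Theorem 2.3], which is stated there for sufficiently large $\tau$.

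To return to Problem (1), write $\tilde M=UV^\top$ with $U^\top U=V^\top V=I_k$. Let $\check C_x$ be $C_{x,T}$ with every eigenvalue below $r_x/2$ raised to $r_x/2$, and define $\check C_y$ in the same way. Put $\tilde U=\check C_x^{-1/2}U$ and $\tilde V=\check C_y^{-1/2}V$. The factors in [1] have no such floor, but they agree with ours on the high-probability event used there.

**Theorem 2.4.** *In the setting of Theorem 2.3, let $(U_*,V_*)$ be an optimum of (1). Then*

$$\operatorname{Tr}(U_*^\top C_{xy}V_*)-\mathbb E\operatorname{Tr}(\tilde U^\top C_{xy}\tilde V)\le\varepsilon_T+4\sqrt k\Big(\frac\rho{\sqrt T}+\frac{\rho^2}T\Big),$$

$$\mathbb E\|\tilde U^\top C_x\tilde U-I\|_2\le\frac{2\rho_x}{\sqrt T},\qquad\mathbb E\|\tilde V^\top C_y\tilde V-I\|_2\le\frac{2\rho_y}{\sqrt T}.$$

Appendix A contains the proofs. We close the section with three remarks.

**Comparison with [1]:** Lemma 2.1 takes the place of both Bernstein inequalities, Weyl's inequality, the square root perturbation theorem and the uniform eigenvalue bound. Since we never condition on a good event, the samples stay i.i.d. and there is no failure term. For $d_x,d_y\ge2$, the bounds of Theorem 2.4 are also within those of [1, Theorem 2.4]. Indeed, by (2) the first is at most $(\frac12\sqrt kG+12k\rho^2)/\sqrt T$, where $12k\rho^2\le2k\kappa$, and $2\rho_x\le\rho_x^2\sqrt{2\log d_x}$.

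**Need for the floor:** Without the floor, the expected constraint violation admits no bound under the assumptions of Section 1.2. Take $x=y=\xi w$, where $w$ is uniform on the unit sphere of $\mathbb R^d$ and $\xi$ is independent and uniform on $\{\alpha,1\}$, with $0<\alpha<1$. Then $B=1$ and $r\ge1/(2d)$ for every $\alpha$. Fix $n=T+\tau\ge d$. With probability at least $2^{-n}$ we have $0\prec C_{x,T}\preceq\alpha^2I$, and then $U^\top W_{x,T}C_xW_{x,T}U\succeq I/(2d\alpha^2)$. So the expected violation diverges as $\alpha\to0$, and [1, Theorem 2.4] needs either a safeguard or an assumption on the empirical eigenvalues. Theorem 2.3 needs neither.

**Rounding:** The rounding in [1] is that of Warmuth and Kuzmin [14], and any rounding that preserves the expected objective will do. Here is one based on systematic sampling [11]. Take a singular value decomposition $\bar M=\sum_i\sigma_iu_iv_i^\top$ with $\min\{d_x,d_y\}$ terms, and choose $q_i\in[\sigma_i,1]$ with sum $k$. Partition $[0,k)$ into half-open intervals of lengths $q_i$. Draw $\theta$ uniformly from $[0,1)$ and select the $k$ distinct intervals containing $\theta,\theta+1,\dots,\theta+k-1$, so that index $i$ is selected with probability $q_i$. Output $\sum\pm u_iv_i^\top$ over the selected indices, with random signs of mean $\sigma_i/q_i$. This matrix is feasible for (3), has rank $k$, and has mean $\bar M$.

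## 3 Matrix Exponentiated Gradient for CCA (MEG-CCA)

Lemma 2.2 does not depend on the update rule, so it also applies to the second algorithm of [1]. Let $m=d_x+d_y$. This number is called $d$ in [1, Section 3], and accordingly we put $\kappa_m=8\rho^2\sqrt{2\log m}$. Let $C$, $C_t$ and $\tilde C_t$ be the images of $g$, $g_t$ and $\partial_t$ under the dilation $A\mapsto\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$. Let $\Pi_*$ maximize $\langle\Pi,C\rangle$ over orthogonal projections $\Pi$ of rank $k$.

MEG-CCA works on $\mathcal N=\{N:0\preceq N\preceq I/k,\ \operatorname{Tr}N=1\}$ with the relative entropy $\Delta(N,N')=\operatorname{Tr}(N(\log N-\log N'))$. Starting from $N_0=I/m$, it sets

$$\widehat N_t=\frac{\exp(\log N_{t-1}+\eta\tilde C_t)}{Z_t},\qquad N_t=\arg\min_{N\in\mathcal N}\Delta(N,\widehat N_t),$$

where $Z_t$ normalizes the trace to one. Its output is a random rank-$k$ projection $\tilde\Pi$ with conditional mean $\frac kT\sum_{t=1}^TN_{t-1}$ [14].

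**Theorem 3.1.** *For all $T\ge1$, $\tau\ge0$ and $\eta>0$,*

$$\langle\Pi_*,C\rangle-\mathbb E\langle\tilde\Pi,C\rangle\le\frac{k\log m}{\eta T}+\frac{k\eta G^2}8+2G\sqrt{\frac{d_xd_y}T}.\tag{5}$$

*For $\eta=\frac1G\log\big(1+\sqrt{\log m/(GT)}\big)$, this is at most $2k\sqrt{G^2\log m/T}+2k\kappa_m/\sqrt T$.*

The last statement is [1, Theorem 3.2]. The proof is in Appendix B.

## 4 Discussion

The convergence of MSG-CCA does not require well conditioned empirical covariances. Our proof relies instead on the order of operations in Algorithm 1: each sample enters the covariance before it is whitened. In the opposite order, the mean squared norm of the whitened sample would be $\mathbb E\operatorname{Tr}(C_{x,t-1}^{-1}C_x)$, which is unbounded in the example of Section 2.

Like those of [1], our guarantees hold in expectation. They do not cover the rank-capped variant proposed there, because our descent step uses the convexity of the feasible set.

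## A Matrix Stochastic Gradient for CCA

### A.1 The main theorem

*Proof of Lemma 2.1.* The matrix $C_{x,t}$ is the average of $t+\tau$ i.i.d. terms, one of which is $x_tx_t^\top$. By symmetry, all the terms have the same conditional mean given their average, so

$$\mathbb E[x_tx_t^\top\mid C_{x,t}]=C_{x,t}.$$

Write $C_{x,t}=\sum_js_j^2v_jv_j^\top$ with $s_j\ge0$ and $(v_j)$ an orthonormal basis. For any matrix $A$ determined by $C_{x,t}$, it follows that

$$\mathbb E\big[\|Ax_t\|^2\mid C_{x,t}\big]=\operatorname{Tr}(AC_{x,t}A^\top)=\sum_{j:\,s_j>0}\|s_jAv_j\|^2.$$

For $s_j>0$ we have $s_jW_{x,t}v_j=v_j$. Hence for $A=W_{x,t}$ the sum is at most $d_x$, which is the first claim. For $A=W_{x,t}-W_x$ the sum is

$$\sum_{j:\,s_j>0}\|(I-s_jW_x)v_j\|^2\le\sum_j\|(I-s_j^2C_x^{-1})v_j\|^2=\|I-C_x^{-1}C_{x,t}\|_F^2.\tag{6}$$

The inequality holds because $I-s_j^2C_x^{-1}=(I+s_jW_x)(I-s_jW_x)$, and $I+s_jW_x\succeq I$ shortens no vector.

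Finally, $C_x^{-1}C_{x,t}$ is an average of $t+\tau$ independent copies of $C_x^{-1}xx^\top$, whose mean is $I$. The expectation of the right-hand side of (6) is therefore

$$\frac{\mathbb E\big[\|C_x^{-1}x\|^2\|x\|^2\big]-\|I\|_F^2}{t+\tau}\le\frac{B\operatorname{Tr}(C_x^{-1})-d_x}{t+\tau}\le\frac{d_x(\rho_x-1)}{t+\tau}.\qquad\square$$

*Proof of Lemma 2.2.* Put $a=W_xx_t$, $\hat a=W_{x,t}x_t$, $b=W_yy_t$ and $\hat b=W_{y,t}y_t$. Then $g_t-\partial_t=(a-\hat a)b^\top+\hat a(b-\hat b)^\top$ and $\mathbb E\|b\|^2=d_y$. By Cauchy–Schwarz and Lemma 2.1,

$$\mathbb E\|g_t-\partial_t\|_*\le\mathbb E\big[\|a-\hat a\|\|b\|+\|\hat a\|\|b-\hat b\|\big]\le\sqrt{\frac{d_xd_y}t}\Big(\sqrt{\rho_x-1}+\sqrt{\rho_y-1}\Big).$$

The last factor is the inner product of $(\sqrt{\rho_x-1},1)$ and $(1,\sqrt{\rho_y-1})$, so it is at most $\sqrt{\rho_x\rho_y}=G/2$. $\square$

*Proof of Theorem 2.3.* Let $D_t=\|M_*-M_t\|_F$ and $h_t=\|M_{t+1}-M_t\|_F$. The optimality condition of the projection, $\langle M_t+\eta\partial_t-M_{t+1},M_*-M_{t+1}\rangle\le0$, gives

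$$\eta\langle\partial_t,M_*-M_{t+1}\rangle\le\langle M_{t+1}-M_t,M_*-M_{t+1}\rangle=\tfrac12(D_t^2-D_{t+1}^2-h_t^2).$$

Using $\|g_t\|_F\le G/2$ and $\|M_*-M_{t+1}\|_2\le2$, and then maximizing over $h_t$, we get

$$\begin{aligned}\langle g_t,M_*-M_t\rangle&=\langle\partial_t,M_*-M_{t+1}\rangle+\langle g_t,M_{t+1}-M_t\rangle+\langle g_t-\partial_t,M_*-M_{t+1}\rangle\\&\le\frac{D_t^2-D_{t+1}^2-h_t^2}{2\eta}+\frac{Gh_t}2+2\|g_t-\partial_t\|_*\\&\le\frac{D_t^2-D_{t+1}^2}{2\eta}+\frac{\eta G^2}8+2\|g_t-\partial_t\|_*.\end{aligned}\tag{7}$$

Since $M_t$ is independent of $(x_t,y_t)$, the left-hand side has expectation $\mathbb E\langle g,M_*-M_t\rangle$. Average over $t$, and use $D_1^2\le k$, Lemma 2.2 and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. As rounding preserves the expected objective,

$$\langle M_*,g\rangle-\mathbb E\langle\tilde M,g\rangle\le\frac k{2\eta T}+\frac{\eta G^2}8+2G\sqrt{\frac{d_xd_y}T}=\varepsilon_T.$$

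It remains to compare the two bounds in (4). If $d\ge2$, then (2) gives $2G\sqrt{d_xd_y}\le4\rho^2\le\kappa$. If $d=1$, then $k=1$ and $\varepsilon_T\sqrt T=2G+G/2\le2G+B/r$. $\square$

### A.2 The original objective

*Proof of Theorem 2.4.* Put $e_x=\frac2{r_x}\|\check C_x-C_x\|_F$ and $P=C_x^{1/2}\check C_x^{-1/2}$, and define $e_y$ and $Q$ likewise for $y$. The matrix $\check C_x$ is the Frobenius projection of $C_{x,T}$ onto the convex set $\{A:A\succeq\frac{r_x}2I\}$, which contains $C_x$. Thus

$$\mathbb Ee_x^2\le\frac4{r_x^2}\,\mathbb E\|C_{x,T}-C_x\|_F^2\le\frac{4\rho_x^2}T.$$

The matrix $\tilde U^\top C_x\tilde U-I=U^\top\check C_x^{-1/2}(C_x-\check C_x)\check C_x^{-1/2}U$ has spectral norm at most $e_x$. The same argument applies to $\tilde V$, which proves both constraint bounds.

For an eigenpair $(s^2,v)$ of $\check C_x$, the difference of squares used in (6) gives

$$\|(I-P)v\|=\|(I-s^{-1}C_x^{1/2})v\|\le\|(I-s^{-2}C_x)v\|\le\tfrac2{r_x}\|(\check C_x-C_x)v\|.$$

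Summing squares over an eigenbasis yields $\|I-P\|_F\le e_x$, and similarly $\|I-Q\|_F\le e_y$. Also $\|g\|_2\le1$, because $u^\top gv$ is a correlation for unit vectors $u,v$. Therefore

$$\mathbb E\|P^\top gQ-g\|_F\le\mathbb E[e_x+e_y+e_xe_y]\le\frac{4\rho}{\sqrt T}+\frac{4\rho^2}T.$$

Since $\operatorname{Tr}(\tilde U^\top C_{xy}\tilde V)=\langle\tilde M,P^\top gQ\rangle$ and $\|\tilde M\|_F=\sqrt k$, the objective bound follows from Theorem 2.3. $\square$

## B Matrix Exponentiated Gradient for CCA

This appendix uses two standard facts about relative entropy.

- *Generalized Pythagorean inequality* (see [14]). If $\widehat N\succ0$ has unit trace and $N'$ minimizes $\Delta(\cdot,\widehat N)$ over $\mathcal N$, then $\Delta(N,\widehat N)\ge\Delta(N,N')+\Delta(N',\widehat N)$ for all $N\in\mathcal N$. Taking $N=I/m$ shows that $N'\succ0$.
- *Quantum Pinsker inequality* [7]. For positive semidefinite $N,N'$ of unit trace, $\Delta(N,N')\ge\frac12\|N-N'\|_*^2$.

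*Proof of Theorem 3.1.* Let $N_*=\Pi_*/k$ and $\Delta_t=\Delta(N_*,N_t)$. Every $N\in\mathcal N$ satisfies $\Delta(N,\widehat N_t)=\Delta(N,N_{t-1})-\eta\langle\tilde C_t,N\rangle+\log Z_t$. Substituting this identity into the first fact and applying the second, we obtain

$$\eta\langle\tilde C_t,N_*-N_t\rangle\le\Delta_{t-1}-\Delta_t-\tfrac12\|N_t-N_{t-1}\|_*^2.$$

We also have $\|C_t\|_2\le G/2$, $\|N_*-N_t\|_2\le1/k$ and $\|C_t-\tilde C_t\|_*=2\|g_t-\partial_t\|_*$. The decomposition in (7) then gives

$$\langle C_t,N_*-N_{t-1}\rangle\le\frac{\Delta_{t-1}-\Delta_t}\eta+\frac{\eta G^2}8+\frac2k\|g_t-\partial_t\|_*.$$

Multiply by $k$, take expectations and average over $t$. Since $N_{t-1}$ is independent of $C_t$ and $\Delta_0=\log(m/k)\le\log m$, Lemma 2.2 yields (5).

For the stated step size, put $s=\sqrt{\log m/(GT)}$. By (2), $G\ge2\sqrt d\ge\max\{2,\log m\}$ and $\kappa_m\ge2G^2\sqrt{2\log m}$. In particular $s\le1$, so $s/2\le\eta G\le s$. After multiplication by $\sqrt T$, the three terms of (5) are at most

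$$2kG^{3/2}\sqrt{\log m}\le k\kappa_m,\qquad kG\sqrt{\log m},\qquad G^2\le\kappa_m,$$

respectively. Their sum is at most $2kG\sqrt{\log m}+2k\kappa_m$. $\square$
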